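# Non-Adaptive Estimation of the Number of Defective Items with NP Queries: Conditionally Tight Bounds and a Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant-factor estimate of the number of defectives among $N$ items takes $\Theta(\log N)$ non-adaptive group tests. We study a much stronger tester. It reads a circuit with $n=\log N$ inputs that defines the defective set, runs in randomized polynomial time, and may ask arbitrary NP queries. This is the setting of approximate model counting.

Fix a factor $\lambda>1$ and a success probability $0<\rho<1$. Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we prove that $(1-o(1))\rho\log_\lambda N$ non-adaptive queries are needed for infinitely many $n$, even for 3-CNF formulas. The leading constant is optimal, and we determine it for every fixed number of rounds. For non-uniform algorithms the assumption is also necessary.

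We then prove an unconditional trichotomy for every class of polynomial-size circuits closed under conjunction on disjoint variables. A non-uniform non-adaptive estimator for the satisfiable members of such a class needs either no queries, $(1\pm o(1))\log n$ queries, or between $n^{1-o(1)}$ and $O(n)$ queries. These lower bounds also hold for infinitely many $n$.

**Keywords and phrases** Group testing, approximate counting, parallel NP queries, round complexity

## 1 Introduction

A group test asks whether a chosen subset of $N$ items meets an unknown set $I$ of defective items. A *$\lambda$-estimate* of $d=|I|$ is an integer $D$ with $d\le D\le\lambda d$. Damaschke and Sheikh Muhammad [11] conjectured that a non-adaptive randomized algorithm needs $\Omega(\log N)$ tests when $\lambda$ is constant. Bshouty [5], and independently Ron and Tsur [21], proved $\Omega(\log N/\log\log N)$. Bshouty, Cheung, Harcos, Hatami and Ostuni [6] proved the conjecture, matching the upper bound in [5].

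The same estimation problem underlies approximate counting. Let the items be the $N=2^n$ assignments of a circuit $C$, and call the satisfying ones defective. A group test with a succinctly described pool is then a satisfiability query. Stockmeyer [23] used hashing to estimate $d$ with such queries, and $O(\log n)$ adaptive queries suffice [9]. The known non-adaptive algorithms ask exponentially more, namely $\Theta(n)$.

The group testing bounds do not show that this gap is inherent, because a counting algorithm has two further resources. It can read $C$ before choosing its queries, and it can ask about circuits that are not restrictions of $C$. The lower bounds of [8, 23] for counting, and of [18] for finding a witness, also keep the input hidden. Gharibian and Kamminga [15] considered counters that read the input. They showed that $o(\log n)$ queries would put a $\mathrm{P^{NP}}$-complete problem in $\mathrm{BPP}^{\mathrm{NP}[o(n)]}$, and asked for a bound under a more standard hypothesis. For the related task of witness isolation, lower bounds against algorithms that read the circuit appear in [3, 4, 12].

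In this paper we determine the cost of limited adaptivity for counters with both resources. Suppose a polynomial-time algorithm asks $m_i$ queries in round $i$, for $i=1,\dots,r$, and outputs a $\lambda$-estimate with probability at least $\rho$. If $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, then for infinitely many $n$,

$$\prod_{i=1}^r(m_i+1)\ \ge\ (1-o(1))\,\rho\log_\lambda N .$$

This holds for $1+n^{-O(1)}\le\lambda\le2^{o(n)}$, and an algorithm matches it up to a factor $1+o(1)$. For constant $\lambda$, $\rho<1$ and $r$, the optimal total number of queries under this assumption is therefore

$$(1\pm o(1))\,r\,(\rho\log_\lambda N)^{1/r}.$$

If the assumption fails, then $\log n+O(1)$ non-adaptive queries and polynomial advice suffice for constant $\lambda$. Thus, for non-uniform algorithms, the bound conjectured in [11] extends to NP queries if and only if $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

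Our second result needs no assumption. It applies to every class of polynomial-size circuits closed under conjunction on disjoint variables. This covers counting independent sets, colorings with a fixed number of colors, and solutions of any fixed finite Boolean constraint language. For satisfiable inputs, constant $\lambda$ and $\rho<1$, and non-uniform algorithms, each such class has exactly one of the following three behaviors. The lower bounds hold for infinitely many $n$.

| Approximate upper bounds on $d$ | Queries needed in $r$ rounds ($r$ fixed) |
|---|---|
| can be computed efficiently | $0$ |
| have short certificates, but cannot be computed efficiently | $(1\pm o(1))\log n$ |
| have no short certificates | between $n^{1/r-o(1)}$ and $O(n^{1/r})$ |

For example, if such a class has a non-adaptive estimator with $n^{0.99}$ queries, then it has a non-uniform one with $\log n+O(1)$ queries.

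The closest earlier work in technique concerns bounded query classes. Kadin [17] showed that a collapse of the Boolean hierarchy implies $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Wagner [25] studied growing numbers of queries, Rohatgi [20] randomized reductions, and Chang, Gasarch and Lund [10] queries for approximating clique size. We take from this literature the idea of tracking the number of positive answers (see also Beigel [2]). We combine it with a one-sided form of indistinguishability, like that of Rudich's super-bits [22]. This lets us compare polynomially many values of $d$ with a negligible loss, and it does not require the counting problem to be NP-hard.

Section 2 contains the definitions and the general lemmas. Section 3 proves the tight lower bound for circuits and 3-CNF formulas. Section 4 states the trichotomy and proves its lower bounds. All upper bounds are in Section 5.

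## 2 Preliminary Results

Logarithms are in base 2. For a circuit $C$ with at least one input, $d(C)$ is its number of satisfying assignments. Estimators need only work when $d(C)\ge1$, since one extra query detects $d(C)=0$.

An *algorithm* receives $n$ and a circuit $C$ with at most $n$ inputs. It is randomized and runs in time polynomial in $n+|C|$. Unless it is called *uniform*, it may use polynomial advice that depends on $n$ and $|C|$. A *query* is any circuit, and its answer is 1 exactly when that circuit is satisfiable. The algorithm has *success probability* $\rho=\rho(n)$ if on every input it outputs a $\lambda$-estimate with probability at least $\rho$.

An algorithm has *budget* $(m_1,\dots,m_r)$ if it works in $r$ rounds and asks at most $m_i$ queries in round $i$. The queries of a round may depend on the answers of earlier rounds. The numbers $r$ and $m_i$ depend only on $n$, and *non-adaptive* means $r=1$. By adding a clock and counters, we may assume that the time bound and the budget hold even when the answers are wrong. Put

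$$M=\prod_{i=1}^r(m_i+1),\qquad K=\log_\lambda N=\frac{n}{\log\lambda}.$$

Throughout, $\lambda=\lambda(n)>1$ is a rational number with polynomially many bits, $K\to\infty$, and $K\le n^{O(1)}$.

A circuit *separates* $L$ from $H$ if it accepts every string in $L$ and rejects every string in $H$. For distributions $U$ and $S$ on $\{0,1\}^v$, write $U\preceq_{\sigma,\eta}S$ if every nondeterministic circuit $B$ of size at most $\sigma$ satisfies

$$\Pr_{x\sim U}[B\text{ accepts }x]\le\Pr_{x\sim S}[B\text{ accepts }x]+\eta .$$

Write $U\preceq^{\det}_{\sigma,\eta}S$ if this holds for deterministic circuits.

The first lemma is a standard use of the minimax theorem and sampling (compare [13, 19]).

▶ **Lemma 1.** *Let $L,H\subseteq\{0,1\}^v$ be nonempty and let $0<\eta\le1$. Either there are distributions $U$ on $L$ and $S$ on $H$ with $U\preceq_{\sigma,\eta}S$, or a nondeterministic circuit of size $\mathrm{poly}(\sigma,v,1/\eta)$ separates $L$ from $H$. The same holds for $\preceq^{\det}$ and deterministic circuits.*

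**Proof.** Consider the finite zero-sum game in which the minimizer picks $(x,x')\in L\times H$, the maximizer picks a circuit $B$ of size at most $\sigma$, and the payoff is $B(x)-B(x')$. If the value is at most $\eta$, take for $U$ and $S$ the marginals of an optimal strategy of the minimizer.

Otherwise there is a distribution on circuits whose acceptance probability $p$ satisfies $\min_Lp-\max_Hp>\eta$. Let $\theta$ be the midpoint of these two numbers. By Hoeffding's inequality and a union bound, there are $t=O(v/\eta^2)$ circuits such that, for every $x$, the fraction of them accepting $x$ is within $\eta/2$ of $p(x)$.

Accept $x$ if more than $\theta t$ of these circuits accept it. This rule separates $L$ from $H$. In the nondeterministic case it is implemented by guessing a certificate for each circuit and counting the valid ones. ◀

The next lemma is the main tool. Let $k$ and $v$ be at most polynomial in $n$. Let $G$ map $k$ strings of length $v$ to a circuit with at most $n$ inputs, and suppose $G$ is computed by a circuit of size polynomial in $n$. Given $U$ and $S$, let $P_j$ be the distribution of $G(x_1,\dots,x_k)$ when the $x_i$ are independent, with

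$$x_1,\dots,x_j\sim S,\qquad x_{j+1},\dots,x_k\sim U .$$

We write $\Pr_j$ for probability over an input from $P_j$ and the seed of the algorithm, and $D$ for the output.

▶ **Lemma 2.** *For every algorithm $A$ there is a polynomial $\sigma=\sigma(n)$, depending only on $A$ and the size bound for $G$, such that the following holds for all integers $t_0\le t_1\le\dots\le t_k$.*

*(a) If $A$ has budget $(m_1,\dots,m_r)$ and $U\preceq_{\sigma,\eta}S$, then*

$$\sum_{j=1}^k\Pr\nolimits_j[t_{j-1}<D\le t_j]\le M(1+k\eta).$$

*(b) If $A$ asks at most $q$ adaptive yes/no queries to an arbitrary oracle and $U\preceq^{\det}_{\sigma,\eta}S$, then the same sum is at most $2^q(1+k\eta)$.*

**Proof.** (a) Fix an input and a seed. Any sequence of answers, correct or not, determines a run of $A$. Call the run *sound* if every query answered 1 is satisfiable. Its *profile* is $(y_1,\dots,y_r)$, where $y_i$ is the number of answers 1 in round $i$. There are at most $M$ profiles, and we order them lexicographically. Let $\pi$ be the profile of the correct run.

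Every other sound run has a profile smaller than $\pi$. To see this, consider the first round in which it differs from the correct run. Both runs ask the same queries in that round. By soundness, the queries it answers with 1 form a proper subset of the satisfiable ones.

For a profile $\kappa$ and an integer $t$, define the event

$$E_{\kappa,t}=\{\pi>\kappa\}\ \cup\ \{\pi=\kappa\text{ and }D\le t\}.$$

By the previous paragraph, $E_{\kappa,t}$ holds if and only if *some* sound run has a profile larger than $\kappa$, or has profile $\kappa$ and output at most $t$. A nondeterministic circuit can check this. It guesses the answers and a satisfying assignment for each query answered 1, and then simulates $A$.

Now fix the seed and all $x_i$ with $i\ne j$, and hardwire them together with $\kappa$, $t$ and the advice. We may clip $t$ to the output range of $A$. As a function of $x_j$, the event $E_{\kappa,t}$ then has a nondeterministic circuit of polynomial size, and we let $\sigma$ bound this size. Applying $U\preceq_{\sigma,\eta}S$ and averaging over the fixed values gives

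$$\Pr\nolimits_{j-1}[E_{\kappa,t}]\le\Pr\nolimits_j[E_{\kappa,t}]+\eta .$$

Put $f_j=\Pr_j[E_{\kappa,t_j}]$. Then

$$\Pr\nolimits_j[\pi=\kappa,\ t_{j-1}<D\le t_j]=f_j-\Pr\nolimits_j[E_{\kappa,t_{j-1}}]\le f_j-f_{j-1}+\eta .$$

The sum over $j$ telescopes and is at most $1+k\eta$. Summing over $\kappa$ proves (a).

(b) For $a\in\{0,1\}^q$, let $A_a$ run $A$ with $a$ as its sequence of answers. This algorithm asks no queries. For it $M=1$ and the circuits in the proof of (a) are deterministic, so its sum is at most $1+k\eta$. On every input and seed, $A$ has the same output as some $A_a$. A union bound over $a$ proves (b). ◀

Let $R(\varphi,w)$, for $\varphi,w\in\{0,1\}^v$, state that $\varphi$ is a padded description of a circuit and that $w$ is a satisfying assignment of it followed by zeros. Let $L_v$ be the set of $\varphi$ with no such $w$, and $H_v$ the set of $\varphi$ with exactly one.

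▶ **Lemma 3.** *Let $\sigma$ and $1/\eta$ be polynomially bounded in $v$. If $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, then for infinitely many $v$ there are $U$ on $L_v$ and $S$ on $H_v$ with $U\preceq_{\sigma,\eta}S$. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the same holds for $\preceq^{\det}$.*

**Proof.** Suppose not. By Lemma 1, polynomial-size circuits of the relevant kind separate $L_v$ from $H_v$ for all large $v$.

The Valiant–Vazirani reduction [24] is a randomized polynomial-time map that always preserves unsatisfiability. It maps a satisfiable circuit of length $s$ to a uniquely satisfiable one with probability $\Omega(1/s)$. By a union bound, there are $O(s^2)$ seeds such that every satisfiable circuit of length $s$ becomes uniquely satisfiable under at least one of them.

A circuit is then unsatisfiable if and only if the separator accepts all its images under these seeds. With nondeterministic separators this gives $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which is equivalent to $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. With deterministic separators it gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ◀

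## 3 Lower Bound for Circuits and 3-CNF Formulas

We first explain the idea. In ordinary group testing, take nested defective sets whose sizes grow by a factor slightly larger than $\lambda$. There are about $K$ of them, and no output is correct for two. Each test changes its answer at most once along this chain, so $m$ fixed tests produce at most $m+1$ different outputs.

This argument fails for an algorithm that reads the circuit, because changing the circuit may change every query. We therefore replace inclusion of sets by the relation $\preceq$ between distributions of circuits. We divide the items into blocks of geometrically growing sizes, and make block $j$ defective exactly when a small circuit $\varphi_j$ is satisfiable. All the $\varphi_j$ share the same $o(n)$ variables. Almost all variables thus remain available for the blocks, which gives the exact constant.

▶ **Theorem 4.** *Let $A$ have success probability $\rho(n)$ on all circuits, and let $\gamma>0$ be a constant.*

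*(a) If $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$ and $A$ has budget $(m_1,\dots,m_r)$, then $M\ge(1-\gamma)\rho K$ for infinitely many $n$.*

*(b) If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and $A$ asks at most $q(n)$ adaptive yes/no queries to an arbitrary oracle, then $2^q\ge(1-\gamma)\rho K$ for infinitely many $n$.*

*For constant $\lambda$, both statements hold even if $A$ is only required to work on 3-CNF formulas.*

**Proof.** Let $n=v^b$, where the integer constant $b\ge2$ is large enough that $R$ has a circuit of size $O(\sqrt n)$. Put $\ell=\lceil\sqrt n\rceil$ and $n'=n-\lceil n^{2/3}\rceil$.

*Block sizes.* Call an integer *round* if it equals $\mu2^e$ for integers $1\le\mu\le2^\ell$ and $e\ge0$. Let $W_1=2^\ell$ and $d_j=W_1+\dots+W_j$, where $W_{j+1}$ is the least round integer larger than $(\lambda-1)d_j$. Then

$$W_{j+1}\le\big((\lambda-1)d_j+1\big)(1+2^{1-\ell})\le(1+\tau)(\lambda-1)d_j$$

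for some $\tau=o(1)$ independent of $j$. Here we used $\lambda-1\ge n^{-O(1)}$ and $d_j\ge2^\ell$. By Bernoulli's inequality,

$$\lambda d_j<d_{j+1}\le\lambda^{1+\tau}d_j .\tag{1}$$

Let $k$ be the largest index with $d_k\le2^{n'}$. By (1), $k\le K+1$ and $2^{n'}<d_{k+1}\le2^\ell\lambda^{(1+\tau)k}$. Hence

$$k>\frac{n'-\ell}{(1+\tau)\log\lambda}=(1-o(1))K.\tag{2}$$

For $j\le k$ write $W_j=\mu_j2^{e_j}$ as above, and note that $e_j\le n'$.

*The circuit.* The circuit $G(\varphi_1,\dots,\varphi_k)$ takes an index $j$ in binary, a string $w\in\{0,1\}^v$, an $\ell$-bit integer $u$, and a string $y\in\{0,1\}^{n'}$. It accepts if and only if

$$1\le j\le k,\qquad R(\varphi_j,w),\qquad u<\mu_j,\qquad y_i=0\ \text{ for all }i>e_j .$$

For large $n$ it has at most $n$ inputs. The index $j$ contributes $W_j$ satisfying assignments if $\varphi_j\in H_v$, and none if $\varphi_j\in L_v$.

*The bound.* Take $\sigma$ from Lemma 2 and let $\eta=1/(nk)$. Both $\sigma$ and $1/\eta$ are polynomial in $v$, so Lemma 3 supplies $U$ and $S$ for infinitely many $v$. Every circuit in the support of $P_j$ has exactly $d_j$ satisfying assignments.

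Put $t_0=0$ and $t_j=\lfloor\lambda d_j\rfloor$. By (1), a $\lambda$-estimate of $d_j$ satisfies $t_{j-1}<D\le t_j$. Lemma 2 now gives $k\rho\le M(1+1/n)$ in case (a), and $k\rho\le2^q(1+1/n)$ in case (b). Together with (2), this proves both statements for circuits.

*3-CNF formulas.* For constant $\lambda$ we have $k=O(n)$. Encode $j$ by two vectors $s,s'$ of length $\lceil\sqrt k\rceil$, each with exactly one entry 1, so that every $j$ corresponds to its own pair of positions $(a,a')$. Exclude each unused pair by the clause $\neg s_a\vee\neg s'_{a'}$.

Add $v+\ell+1$ variables that hold a string $\varphi$ and a number $\mu$. Clauses of the form

$$\neg s_a\vee\neg s'_{a'}\vee(\text{one literal})$$

force $\varphi=\varphi_j$, $\mu=\mu_j$, and $y_i=0$ for $i>e_j$.

It remains to check $R(\varphi,w)$, $u<\mu$, and that each of $s,s'$ has exactly one entry 1. A circuit of size $O(\sqrt n)$ does this. Convert it to clauses of at most three literals, with one new variable for each gate.

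All auxiliary variables are determined by $(j,w,u,y)$, so the number of satisfying assignments is unchanged. The formula has $n'+O(\sqrt n)\le n$ variables, and the argument above applies with this map in place of $G$. ◀

Part (b) gives a standard hypothesis for the classical case of the question in [15]. It is in the spirit of the lower bounds for enumerating candidate answers in [1, 7].

The proof of (a) uses only the number of profiles that actually occur. So, for constant $\rho$ and under the same assumption, a non-adaptive algorithm with any polynomial number of queries must receive $(1-o(1))\rho K$ *positive* answers on some input and seed, for infinitely many $n$.

## 4 Lower Bounds for Closed Classes

Let $\mathcal F$ be a class of circuits, given in some representation from which the circuit can be built in polynomial time. We call $\mathcal F$ *closed* if it has two properties:

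- Its members with at most $n$ inputs have descriptions of length polynomial in $n$.
- The conjunction of any list of members on disjoint sets of variables is a member, and its description is computable in polynomial time.

The number of satisfying assignments of such a conjunction is the product of the individual numbers. Let $\mathcal F_n$ be the set of satisfiable members with at most $n$ inputs, with descriptions padded to a common length.

We call $\mathcal F$ *certifiable* if there is a polynomial $p$ such that, for every $n$ and every real $T\ge1$, a nondeterministic circuit of size $p(n)$ separates

$$\{C\in\mathcal F_n:d(C)\le T\}\quad\text{from}\quad\{C\in\mathcal F_n:d(C)\ge2T\}.$$

We call it *easy* if the same holds with deterministic circuits.

▶ **Theorem 5.** *Let $\mathcal F$ be closed. Fix constants $\lambda>1$, $0<\rho<1$, $r\ge1$ and $0<\gamma<1$, and consider non-uniform algorithms with success probability $\rho$ on $\mathcal F$. Exactly one of the following cases holds.*

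1. *$\mathcal F$ is easy. Then no queries are needed.*
2. *$\mathcal F$ is certifiable but not easy. Then $\log n+O(1)$ non-adaptive queries suffice. Every algorithm, with any oracle and any number of rounds, needs at least $(1-\gamma)\log n$ queries for infinitely many $n$.*
3. *$\mathcal F$ is not certifiable. Then $O(n^{1/r})$ queries suffice in $r$ rounds. Every $r$-round algorithm needs at least $n^{(1-\gamma)/r}$ queries for infinitely many $n$.*

We prove the lower bounds here and the upper bounds in Section 5. The plan is to take a conjunction of $k$ small instances and replace instances with few solutions, one at a time, by instances with many. Since $\mathcal F$ need not allow isolation, we cannot make the individual counts exact. Instead we confine each count to a window so narrow that the product of $k$ of them is known within a factor of 2.

**Proof of the lower bounds.** Suppose that $\mathcal F$ is not certifiable, and fix an algorithm $A$. Let $b$ be a large integer constant, $k=v^b$ and $n=kv$. Let $G$ be the conjunction of $k$ members of $\mathcal F_v$ on disjoint variables. Take $\sigma$ from Lemma 2 and let $\eta=1/k$. Partition $\mathcal F_v$ into the sets

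$$\mathcal B_\alpha=\{C\in\mathcal F_v:\lfloor k\log d(C)\rfloor=\alpha\},\qquad 0\le\alpha\le kv .$$

▷ **Claim 6.** For infinitely many $v$, there are integers $\alpha\ge\beta+k$ and distributions $U$ on $\mathcal B_\beta$ and $S$ on $\mathcal B_\alpha$ with $U\preceq_{\sigma,\eta}S$.

Proof. Suppose not. By Lemma 1, for all large $v$ and all nonempty $\mathcal B_\beta,\mathcal B_\alpha$ with $\alpha\ge\beta+k$, a nondeterministic circuit $B_{\beta,\alpha}$ of size polynomial in $v$ separates $\mathcal B_\beta$ from $\mathcal B_\alpha$.

Given $T\ge1$, let $\beta_0=\lfloor k\log T\rfloor$ and consider

$$\bigvee_{\beta\le\beta_0}\ \ \bigwedge_{\alpha\ge\beta_0+k}B_{\beta,\alpha},$$

where the indices range over the nonempty sets. This is a nondeterministic circuit of size polynomial in $v$.

If $d(C)\le T$, then $C\in\mathcal B_\beta$ for some $\beta\le\beta_0$, and the conjunction for this $\beta$ accepts. If $d(C)\ge2T$, then $C\in\mathcal B_\alpha$ for some $\alpha\ge\beta_0+k$, and every conjunction contains a circuit that rejects. So $\mathcal F$ is certifiable, a contradiction. ◁

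Take $v,\alpha,\beta,U,S$ from the claim and put

$$z_j=\frac{j\alpha+(k-j)\beta}{k},\qquad g=\lceil1+\log\lambda\rceil .$$

Then $z_{j+1}-z_j\ge1$. Every circuit in the support of $P_j$ has $z_j\le\log d<z_j+1$. A correct estimate for it therefore satisfies

$$z_j\le\log D<z_j+g .$$

For $0\le j\le k$, let $i$ be the largest multiple of $g$ with $i\le j$, and let $t_j$ be the largest integer smaller than $2^{z_i+g}$. The $t_j$ are nondecreasing. If $j$ is a positive multiple of $g$, then $t_{j-1}<2^{z_{j-g}+g}\le2^{z_j}$. For such $j$, a correct estimate under $P_j$ satisfies $t_{j-1}<D\le t_j$. Lemma 2(a) gives

$$\rho\lfloor k/g\rfloor\le2M .$$

Since $k=n^{b/(b+1)}$, a large enough $b$ yields $M\ge n^{1-\gamma/2}$ for infinitely many $n$. An algorithm with at most $q$ queries in $r$ rounds has budget $(q,\dots,q)$, so $(q+1)^r\ge n^{1-\gamma/2}$. This proves the lower bound in case 3.

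If $\mathcal F$ is not easy, the proof of Claim 6 applies with deterministic circuits and gives $U\preceq^{\det}_{\sigma,\eta}S$. Lemma 2(b) then yields $\rho\lfloor k/g\rfloor\le2^{q+1}$, which proves the lower bound in case 2. ◀

▶ **Corollary 7.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and fix $\lambda,\rho,r,\gamma$ as in Theorem 5. Estimating the number of independent sets of a graph with at most $n$ vertices in $r$ rounds needs $n^{(1-\gamma)/r}$ queries for infinitely many $n$.*

**Proof.** The formulas $\bigwedge_{\{a,a'\}\in E}(\neg x_a\vee\neg x_{a'})$ form a closed class. We show that it is not certifiable by the usual blow-up (see [14]).

Given a graph on $v$ vertices and an integer $1\le s\le v$, replace each vertex by $v+2$ nonadjacent copies, and put $Y=2^{v+2}-1$. The new graph has $d=\sum_JY^{|J|}$ independent sets, where $J$ ranges over the independent sets of the original graph.

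Let $T=2^vY^{s-1}$. If there is no independent set of size $s$, then $d\le T$. Otherwise $d\ge Y^s\ge2T$. Certifiability would thus put the complement of Independent Set in $\mathrm{NP/poly}$. ◀

Systems of linear equations over $\mathbb F_2$, with no more equations than variables, fall in case 1. For case 2, take conjunctions of conditions "$y=0$, or $y<m$ and $y^2\equiv a\pmod m$", where $m\ge3$ is odd and coprime to $a$. The factorizations of the moduli certify the exact count. The class is not easy unless quadratic residuosity has polynomial-size circuits.

## 5 Upper Bounds

The upper bounds combine a random choice of thresholds with the following known consequence of hashing [16, 23].

▶ **Lemma 8.** *Given a circuit $C$, integers $T,t\ge1$ and $0<\xi\le1$, one can construct a random query in time polynomial in $|C|$, $\log T$, $t$ and $1/\xi$ with the following properties. If $d(C)\le T$, it is satisfiable with probability at most $2^{-t}$. If $d(C)\ge(1+\xi)T$, it is satisfiable with probability at least $1-2^{-t}$.*

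**Proof.** Let $g=\lceil6/\xi\rceil$, so that $(1+\xi)^g\ge64$. Choose $b$ with $4T^g\le2^b<8T^g$. Choose a pairwise independent hash function with $b$ output bits, and consider the statement that some $g$-tuple of satisfying assignments hashes to zero.

In the first case this statement has probability at most $1/4$. In the second case the expected number of such tuples is at least 8, so by Chebyshev's inequality it has probability at least $7/8$. The query asks whether a majority of $O(t)$ independent copies of the statement hold. This is an NP statement, and Hoeffding's inequality bounds its error. ◀

▶ **Theorem 9.** *For every budget $(m_1,\dots,m_r)$ there is an algorithm whose success probability on all circuits is*

$$(1-o(1))\min\{1,M/K\}.$$

*It is uniform if $\lambda$ and the budget are computable in time polynomial in $n$.*

---

**Algorithm 1** Estimate$(C,n)$

1. Choose $a\in\{0,\dots,n-1\}$ uniformly. Put $T_i=\lfloor\lambda^{i+a/n}\rfloor$ for $i=0,\dots,\lceil K\rceil$.
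2. Construct, but do not yet ask, the query $Q_i$ of Lemma 8 for each $T_i$, with $\xi=1/(2\lceil K\rceil)$ and $t=n$.
3. Choose a uniformly random set $J$ of $\min\{M,\lceil K\rceil+1\}$ indices.
4. In round $h=1,\dots,r$:
   - Split $J$ into at most $m_h+1$ nonempty consecutive blocks, each of size at most $\prod_{h'>h}(m_{h'}+1)$.
   - Ask $Q_i$ for the largest index $i$ of each block except the last.
   - Replace $J$ by the first block with answer 0, or by the last block if there is none.
5. Output $T_i$ for the remaining index $i$.

---

**Proof.** Let $d=d(C)$, and let $i^*$ be the least index with $d\le T_{i^*}$. It exists because $T_{\lceil K\rceil}\ge2^n$. If $i^*=0$, then $T_{i^*}\le\lambda\le\lambda d$. Otherwise $d>\lambda^{i^*-1+a/n}$, so again $T_{i^*}\le\lambda d$. Hence $T_{i^*}$ is a $\lambda$-estimate.

We have $1+\xi\le2^{1/K}=\lambda^{1/n}$. If $T_i<d<(1+\xi)T_i$ for some $i$, then

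$$i+\frac an<\log_\lambda d<i+\frac{a+1}n ,$$

which is possible for at most one value of $a$.

Call the choices in steps 1 and 2 *good* if no such $i$ exists and, for every $i$, the query $Q_i$ is satisfiable exactly when $d>T_i$. They are good with probability at least $1-1/n-(K+2)2^{-n}=1-o(1)$.

For good choices, step 4 never discards $i^*$. The set chosen in step 3 is independent of the first two steps, and it contains $i^*$ with probability $\min\{1,M/(\lceil K\rceil+1)\}$. Since $K\to\infty$, the theorem follows. ◀

Theorem 9 matches Theorem 4(a), and with equal $m_i$ it gives the upper bound in case 3 of Theorem 5. The last theorem completes the proof of Theorem 5. It also shows that the assumption of Theorem 4(a) is necessary for non-uniform algorithms.

▶ **Theorem 10.** *If $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, a non-uniform algorithm with $\lceil\log(K+2)\rceil$ non-adaptive queries has success probability $1-o(1)$ on all circuits. The same holds unconditionally on every certifiable closed class. On an easy closed class no queries are needed.*

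**Proof.** Run steps 1 and 2 of Algorithm 1, and assume that the choices are good. We construct queries $Q_i'$ that are satisfiable exactly when $d\le T_i$.

If $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, unsatisfiability has polynomial-size nondeterministic circuits. Let $Q_i'$ be such a circuit with its input fixed to $Q_i$.

For a certifiable class, let $g=\lceil1/\xi\rceil$ and form the conjunction of $g$ disjoint copies of $C$. It has at most $T_i^g$ satisfying assignments if $d\le T_i$. Otherwise, since the choices are good, it has at least $(1+\xi)^gT_i^g\ge2T_i^g$. Let $Q_i'$ be the separator for $\mathcal F_{gn}$ and the threshold $T_i^g$, with its input fixed to this conjunction. Only $n(\lceil K\rceil+1)$ thresholds can occur, so the advice can contain all the separators.

Now $i^*$ is the only index $i$ with the following property: $Q_i'$ is satisfiable, and either $i=0$ or $Q_{i-1}$ is satisfiable. For each bit position, ask whether some index with this property has a 1 in that position. These are at most $\lceil\log(K+2)\rceil$ non-adaptive NP queries, and their answers are the bits of $i^*$. Output $T_{i^*}$.

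For an easy class the separators are deterministic, so the algorithm evaluates them and finds $i^*$ without queries. ◀
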